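# Optimal Values, Shadow Prices and Real Conjugates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the objective and constraints of an ordinary convex program be polynomials, convex on all of $\mathbb R^n$, with coefficients in a real field $K$, e.g., the rationals. No constraint qualification is assumed. We show that a real number is the optimal value of such a program if and only if it is algebraic over $K$ and is the smallest of its real conjugates. A convex quadratic objective and one ellipsoidal constraint already produce all these numbers. A nonnegative vector is an extreme Kuhn-Tucker vector of such a program if and only if it is algebraic and has no other nonnegative conjugate. For programs with a unique solution and a unique Kuhn-Tucker vector, we characterize solution, value and shadow prices jointly. Every feasible program has a least field containing a feasible point, and the fields that occur are exactly the finite extensions of $K$ with one real embedding. It follows that this class of programs is not closed under duality over $K=\mathbb Q$, and that a feasible convex quartic inequality with rational coefficients need not have a rational solution.

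## I. INTRODUCTION

Fix a subfield $K$ of $\mathbb R$. By a *program over $K$* we mean

$$\mu=\inf\{p(x): g^k(x)\le 0,\ k\in P=\{1,\dots,m\}\}\tag{P}$$

where $p,g^k\in K[x_1,\dots,x_n]$ are convex on all of $\mathbb R^n$. Polyhedral constraints are included among the $g^k$. The degrees, $m$ and $n$ are arbitrary.

When a Kuhn-Tucker vector exists, it prices perturbations of the right-hand sides [13]. When none exists, Wolkowicz [17], following [1,3], recovers prices by restricting the Lagrangian to a regularizing set $G$. An exact solution of (P) thus consists of the set $G$, an optimal point, the value $\mu$ and a vector of prices. For a linear program, all of these can be written down in $K$. We ask what they can be for a nonlinear program.

For $K=\mathbb Q$ they can be chosen algebraic, and one might expect every real algebraic number to occur. This is false. The numbers $-\sqrt2$ and $\pm\sqrt[3]2$ are optimal values of programs over $\mathbb Q$, but $\sqrt2$ is not. The number $\sqrt2$ can be the unique multiplier of a program with one constraint, but $2+\sqrt2$ cannot. The explanation begins with a feature of the set $G$ in [17]: it is a translate of a subspace that can be read off from the coefficients of the implicit equality constraints.

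In Section III we derive necessary conditions from this fact. In Sections IV and V we prove that they are sufficient. Theorem 3 characterizes the triples consisting of a unique solution, its value and a unique Kuhn-Tucker vector. Theorem 4 characterizes all finite optimal values, with no uniqueness or regularity assumption. It also shows that each is the value of a problem over $K$ with a strictly convex quadratic objective and a single ellipsoidal constraint. Theorem 5 determines the fields needed to write down a feasible point.

Earlier work on algebraic solutions has mainly counted their degrees for generic data [10,11], or studied the existence and size of rational solutions [4,16]. Closest to the present paper is the work of Slot, Steurer and Wiedmer [15, Appendix C]. They give a rational convex sextic whose minimum, zero, is attained only at an irrational point. They exclude this for univariate quartics, and leave open whether a feasible convex quartic inequality always has a short rational solution [15, Table 1]. Example 2 answers this negatively in two variables. Conjugate embeddings were used for rational sums of squares by Hillar [7] and Scheiderer [14]. A classical relative of Theorem 4 is the description of the eigenvalues of rational symmetric matrices as the totally real numbers [9]. To our knowledge, the characterizations given here are new.

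The results also bear on duality. Convex quadratic programs with linear constraints [6], semidefinite programs [12] and second-order cone programs [8] have exact duals of their own type, obtained by rational operations on the data. Corollary 3 shows that no such construction exists for (P), whatever size and degree are allowed for the dual. Two examples close the paper.

## II. PRELIMINARIES

Let $F$ be the feasible set of (P), and let $g=(g^k)$. For vectors $u,v$, real or complex, $uv$ denotes $\sum u_iv_i$. A subspace or polyhedron is *defined over* a field if it has a linear description with coefficients in that field. We use two known facts.

**(A)** If $\mu$ is finite, then it is attained [2, Theorem 3].

**(B)** A nonempty subset of $\mathbb R^n$ described by a first-order formula of ordered fields, with coefficients in $K$, contains a point whose coordinates are algebraic over $K$. This is Tarski's transfer principle [5, Chapter 5].

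For a convex polynomial $f\in K[x]$, let

$$D_f=\{d\in\mathbb R^n:\nabla f(x)d=0\text{ for all }x\}.$$

Comparing coefficients shows that this subspace is defined over $K$. The following standard lemma identifies it with the cone of directions of constancy of [3,17].

**LEMMA 1** If $f$ is constant on a segment $[x,x+d]$, then $d\in D_f$.

PROOF. Being a polynomial, $f$ is constant on $x+\mathbb Rd$. For any $y$,

$$f(y+td)\le\tfrac12f(x+2td)+\tfrac12f(2y-x).$$

So $f(y+td)$ is a convex function of $t\in\mathbb R$ that is bounded above. It is therefore constant. ∎

Suppose that $F\ne\emptyset$. Set

$$P^==\{k: g^k=0\text{ on }F\},\qquad D=\bigcap_{k\in P^=}D_{g^k},$$

with $D=\mathbb R^n$ if $P^=$ is empty. By averaging feasible points, choose $\hat x\in F$ with $g^k(\hat x)<0$ for all $k\notin P^=$. The *regularizing set* is $G=\hat x+D$. As in [3,17],

$$G=\{x:g^k(x)\le0,\ k\in P^=\}=\{x:g^k(x)=0,\ k\in P^=\}.\tag1$$

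Indeed, the constraints in $P^=$ vanish on $G$. Conversely, if $y$ satisfies these constraints, then an initial part of $[\hat x,y]$ lies in $F$, and Lemma 1 gives $y-\hat x\in D$. Note that $F\subset G$, and that $F$ contains a neighborhood of $\hat x$ in $G$.

Let $\mu$ be finite. A vector $\lambda\ge0$ is a *restricted Kuhn-Tucker vector* if the infimum of $p+\lambda g$ over $G$ is $\mu$. Such vectors always exist [17, Theorem 2]. Given any optimal solution $x^*$, they are the solutions of

$$\lambda\ge0,\qquad \lambda g(x^*)=0,\qquad \nabla(p+\lambda g)(x^*)\in D^\perp.\tag2$$

The ordinary *Kuhn-Tucker vectors* are those for which the gradient in (2) is zero. A vector of either kind is *extreme* if it is a vertex of the corresponding polyhedron.

We next fix the algebraic terminology. Let $L\subset\mathbb R$ be a finite extension of $K$. An *embedding* of $L$ is a field homomorphism $\sigma:L\to\mathbb C$ that fixes $K$. There are $[L:K]$ of them. We write $\iota$ for the inclusion and $\bar\sigma$ for $\sigma$ followed by complex conjugation. An embedding is *real* if $\sigma=\bar\sigma$. We call $L$ *unireal over $K$* if $\iota$ is its only real embedding. Thus $\mathbb Q(\sqrt[3]2)$ is unireal over $\mathbb Q$, and $\mathbb Q(\sqrt2)$ is not.

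The *conjugates* of an algebraic number or vector $a$ are its images under the embeddings of $K(a)$. They satisfy every polynomial equation over $K$ that $a$ satisfies.

**LEMMA 2** Let $K\subset M\subset L\subset\mathbb R$ be finite extensions. If $L$ is unireal over $M$, then $[L:M]$ is odd, and every real embedding of $M$ extends to a real embedding of $L$. In particular, if $L$ is unireal over $K$, then so is $M$.

PROOF. Write $L=M(\alpha)$. The minimal polynomial of $\alpha$ over $M$ has simple roots, exactly one of them real. So its degree is odd. Its image under a real embedding of $M$ therefore has a real root, and sending $\alpha$ to that root gives the extension. The last assertion follows because a field unireal over $K$ is unireal over $M$. ∎

**LEMMA 3** Let $L\subset\mathbb R$ be a finite extension of $K$.

(a) Let $A$ and $b$ have entries in $L$. If a real vector $c$ satisfies $(\sigma A)c=\sigma b$ for every embedding $\sigma$, then $c$ is a limit of solutions of $Ac=b$ with entries in $K$.

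(b) If complex numbers $l_\sigma$ satisfy $l_{\bar\sigma}=\overline{l_\sigma}$, then there are elements $\lambda\in L$ with all $|\sigma\lambda-l_\sigma|$ arbitrarily small.

PROOF. Let $(\omega_i)$ be a basis of $L$ over $K$. The matrix $(\sigma\omega_i)$ is nonsingular.

(a): Write $A=\sum\omega_iA_i$ and $b=\sum\omega_ib_i$, with $A_i,b_i$ over $K$. The hypothesis is equivalent to $A_ic=b_i$ for all $i$. For a linear system over $K$, the solutions over $K$ are dense in the real solutions.

(b): The unique solution of $\sum_ic_i\,\sigma\omega_i=l_\sigma$ is real, by symmetry. Approximate it by rationals. ∎

## III. THE FIELDS OF A CONVEX PROGRAM

We begin with feasibility.

**THEOREM 1** Suppose that $F\neq\emptyset$. Let $a$ be the point of $G\cap D^\perp$, and let $L_F=K(a)$. Then $L_F$ is a finite unireal extension of $K$, and hence has odd degree. For a field $K\subset M\subset\mathbb R$, the set $F$ meets $M^n$ if and only if $M\supset L_F$.

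PROOF. By (1), $a$ is the only real solution of

$$g^k(x)=0\quad(k\in P^=),\qquad x\in D^\perp.$$

These are polynomial equations over $K$. By (B), $a$ is algebraic. A real embedding of $K(a)$ sends $a$ to a real solution, so it fixes $a$ and equals $\iota$.

The orthogonal projection onto $D^\perp$ has its entries in $K$, and it maps every point of $F$ to $a$. Thus $F\cap M^n\ne\emptyset$ implies $M\supset L_F$. Conversely, $a+(D\cap K^n)$ is dense in $G$, and $F$ has interior relative to $G$. So $F$ meets $L_F^n$. ∎

We now apply this result to the set of optimal solutions.

**THEOREM 2** Suppose that $\mu$ is finite. Among the fields between $K$ and $\mathbb R$ that contain the coordinates of some optimal solution, there is a least one, $L$. It has the following properties.

(a) $L$ is finite over $K$. It contains $\mu$ and the components of every extreme Kuhn-Tucker vector, ordinary or restricted.

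(b) Let $\lambda\in L^m$ be an ordinary or restricted Kuhn-Tucker vector. For every real embedding $\sigma\ne\iota$ of $L$,

$$\sigma\mu>\mu\qquad\text{and}\qquad\sigma\lambda\text{ has a negative component}.\tag3$$

(c) For such $\lambda$, the degrees $[L:K(\mu)]$ and $[L:K(\lambda)]$ are odd. The value $\mu$ is the smallest of its real conjugates, and $\lambda$ is the only one of its conjugates in $\mathbb R^m_+$.

PROOF. By (A) and (B), there is an algebraic optimal solution. So $\mu$ is algebraic. The optimal set is the feasible set of the system

$$p(x)-\mu\le0,\qquad g(x)\le0$$

over $K(\mu)$. Any extension of $K$ containing the coordinates of an optimal solution contains $\mu$. Hence Theorem 1, with ground field $K(\mu)$, provides $L$ and shows that

$$L\text{ is finite and unireal over }K(\mu).\tag4$$

Fix an optimal solution $x^*\in L^n$.

(a): By (2), both polyhedra of Kuhn-Tucker vectors are defined over $L$. So their vertices lie in $L^m$.

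(b): Every constraint that vanishes at $x^*$ also vanishes at the real point $\sigma x^*$. Therefore an initial part of the segment $[x^*,\sigma x^*]$ is feasible. Optimality of $x^*$ and convexity of $p$ give

$$\sigma\mu=p(\sigma x^*)\ge p(x^*)=\mu.$$

If equality held, then $\sigma$ would fix $K(\mu)$, contrary to (4).

Next apply $\sigma$ to the equations in (2). Since $D$ is defined over $K$, we get

$$(\sigma\lambda)g(\sigma x^*)=0,\qquad\nabla\big(p+(\sigma\lambda)g\big)(\sigma x^*)\in D^\perp.$$

Moreover, $\sigma x^*\in G$ by (1). If $\sigma\lambda\ge0$, then $p+(\sigma\lambda)g$ is convex and $\sigma x^*$ minimizes it on $G$. This yields

$$\sigma\mu\le p(x^*)+(\sigma\lambda)g(x^*)\le\mu,$$

a contradiction.

(c): By (3), $L$ is unireal over both $K(\mu)$ and $K(\lambda)$. By Lemma 2, the two degrees are odd, and every real conjugate of $\mu$ or of $\lambda$ comes from a real embedding of $L$. Now use (3) again. ∎

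Since $K$ is arbitrary, the theorem also restricts the sensitivity of programs with real data. Let $\mu(\varepsilon)$, $\varepsilon\in\mathbb R^r$, denote the optimal value when the first $r$ constraints are changed to $g^k(x)\le\varepsilon_k$.

**COROLLARY 1** Let (P) be a program over $\mathbb R$. Suppose that $\mu(\varepsilon)$ is finite and $\Phi(\varepsilon,\mu(\varepsilon))=0$ on a nonempty open set, where $\Phi$ is an irreducible real polynomial. Then $\mu(\varepsilon)$ is the smallest real root of $\Phi(\varepsilon,\cdot)$ for almost every $\varepsilon$ in that set.

PROOF. Let $K_0$ be the countable field generated by the coefficients of $p$, $g$ and $\Phi$. Almost every $\varepsilon$ has components that are algebraically independent over $K_0$. For these, Gauss's lemma shows that $\Phi(\varepsilon,\cdot)$ is irreducible over $K=K_0(\varepsilon)$. Apply Theorem 2(c). ∎

For instance, the decreasing convex function $\sqrt{1+\varepsilon^2}-\varepsilon$ is the larger root of $y^2+2\varepsilon y-1$. So it does not agree with such a $\mu(\varepsilon)$ on any open interval.

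REMARK 1. Convexity on all of $\mathbb R^n$ is essential. The polynomial

$$p(x)=x-\tfrac14x(x^2-2)+(x^2-2)^2$$

has $p''>0$ on $[1,\infty)$. Its minimum on that interval is $p(\sqrt2)=\sqrt2$.

## IV. PROGRAMS WITH PRESCRIBED SHADOW PRICES

To reverse Theorem 2, we must satisfy the Kuhn-Tucker equations at all conjugate points at once. The next lemma shows that the nonreal points impose no restriction. Condition (5) is the usual condition for strictly convex interpolation at real points.

**LEMMA 4** Let $Z\subset\mathbb C^n$ be a finite set that is closed under complex conjugation and contains a real point. For $z\in Z$, let $(v_z,w_z)\in\mathbb C\times\mathbb C^n$ be given, with conjugate data at conjugate points. Suppose that

$$v_y>v_x+w_x(y-x)\qquad\text{for all distinct real }x,y\in Z.\tag5$$

Then there is a real polynomial $f$ of some degree $2N$, with $f(z)=v_z$ and $\nabla f(z)=w_z$ on $Z$, such that for some $c>0$

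$$\nabla^2f(x)\succeq c(1+|x|)^{2N-2}I\qquad\text{for all }x\in\mathbb R^n.\tag6$$

Note that (6) persists, with a smaller $c$, under small changes of $f$ among polynomials of degree at most $2N$.

PROOF. Call the pair (value, gradient) at a point the *jet* there. Hermite interpolation gives a linear map from jets on $Z$ to polynomials of a fixed degree having those jets. We may take the polynomial to be real when the jets are conjugate symmetric. Choose $\rho$ with $|z|<\rho$ on $Z$, and let $B$ be the closed real ball of radius $2\rho$ about the origin.

First we match the real points. For small $\delta>0$, consider

$$\phi(y)=\max_{x\in Z\cap\mathbb R^n}\{v_x+w_x(y-x)+\delta|y-x|^2\}.$$

By (5), near each real $x\in Z$ the maximum is attained only by the term indexed by $x$. The function $\phi(y)-\delta|y|^2$ is a maximum of affine functions. Convolve it with an even, smooth probability density of small support, and add back $\delta|y|^2$. The result is smooth, has Hessian at least $2\delta I$, and has the required jets at the real points. Approximate it in $C^2(B)$ by a polynomial, and restore these jets by a small interpolation correction. We obtain a real polynomial $f_0$ with the required jets at the real points and with $\nabla^2f_0\succ0$ on $B$.

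Next let $z\in Z$ be nonreal. Choose a real affine function $\ell$ with $\ell(z)=i$, and choose $\eta>0$ with $\eta\ell^2\le1$ on $B$. Then $q=(1-\eta\ell^2)/(1+\eta)$ satisfies

$$q(z)=1,\qquad 0\le q\le(1+\eta)^{-1}\ \text{ on }B.$$

For each positive integer $j$, choose a complex polynomial $r_j$ with zero jets on $Z\setminus\{z\}$ such that $f_0+q^jr_j$ has the required jet at $z$. The jet this prescribes for $r_j$ at $z$ is $O(j)$. So $r_j$ can be taken of fixed degree, with coefficients $O(j)$. Let $\bar r_j$ have the conjugate coefficients. Adding $q^j(r_j+\bar r_j)$ corrects the jets at $z$ and $\bar z$ and changes no others. This correction tends to zero in $C^2(B)$ as $j\to\infty$. Treating each nonreal pair in this way gives a real polynomial $f_1$ with all the required jets and with $\nabla^2f_1\succ0$ on $B$.

Finally, let $h_N(x)=(\sum x_i^2/\rho^2)^N$. Its jets on $Z$ tend to zero as $N\to\infty$. So their interpolant $s_N$, which has fixed degree, tends to zero. Put

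$$f=f_1-s_N+h_N.$$

This polynomial has the required jets. Since $h_N$ is convex, $\nabla^2f\succ0$ on $B$ for large $N$. Outside $B$,

$$\nabla^2h_N(x)\succeq\frac{2N}{\rho^2}\Big(\frac{|x|}\rho\Big)^{2N-2}I,\qquad\|\nabla^2(f_1-s_N)(x)\|\le C\Big(\frac{|x|}\rho\Big)^{e},$$

with $C$ and $e$ independent of $N$. Thus (6) holds for large $N$. ∎

**THEOREM 3** Let $x^*\in\mathbb R^n$, $\mu\in\mathbb R$ and $\lambda\in\mathbb R^m_+$. There is a program over $K$, with $n$ variables and $m$ constraints, that has the unique solution $x^*$, the value $\mu$ and the unique Kuhn-Tucker vector $\lambda$, if and only if all of the following hold.

(a) At most $n$ components of $\lambda$ are positive.

(b) The field $L=K(x^*)$ is finite over $K$ and contains $\mu$ and the $\lambda_k$.

(c) Every real conjugate of $x^*$ is a vertex of the convex hull of the real conjugates.

(d) Every real embedding $\sigma\ne\iota$ of $L$ satisfies (3).

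In that case the program can be chosen to satisfy Slater's condition, with $p$ strictly convex.

PROOF. *Necessity.* The gradients $\nabla g^k(x^*)$ with $\lambda_k>0$ are linearly independent, since otherwise $\lambda$ would not be unique. This gives (a). Theorem 2 gives (b) and (d).

Suppose that (c) fails. Then some real conjugate $\sigma x^*$ lies in the relative interior of the convex hull $C$ of certain other real conjugates. Let $\tau x^*$ be one of them, and put $d=\tau x^*-\sigma x^*\neq0$.

If $g^k(x^*)=0$, then $g^k$ vanishes at every conjugate. So $g^k\le0$ on $C$, with equality at a relative interior point. Hence $g^k=0$ on $C$, and $d\in D_{g^k}$ by Lemma 1. The conjugates of the equation $\nabla(p+\lambda g)(x^*)=0$ now give

$$\nabla p(\sigma x^*)d=\nabla p(\tau x^*)d=0.$$

So $p$ is constant on $[\sigma x^*,\tau x^*]$, and $d\in D_p$. But then $x^*+td$ is optimal for small $t$, contrary to uniqueness.

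*Sufficiency.* If $\lambda_k=0$, take $g^k=-1$. We may therefore assume that all $\lambda_k>0$ and that $0\le m\le n$. The points $\sigma x^*$ are distinct, and $\sigma x^*$ is real exactly when $\sigma$ is real. For real $\sigma$, condition (c) says that the open cone

$$C_\sigma=\{w\in\mathbb R^n: w(\tau x^*-\sigma x^*)<0\text{ for all real }\tau\ne\sigma\}$$

is nonempty. We choose $w^1_\sigma,\dots,w^m_\sigma\in C_\sigma$ so that $w^0_\sigma=-\sum_k(\sigma\lambda_k)w^k_\sigma$ satisfies

$$\tau\mu>\sigma\mu+w^0_\sigma(\tau x^*-\sigma x^*)\qquad\text{for all real }\tau\ne\sigma.\tag7$$

For $\sigma=\iota$, take the vectors linearly independent and sufficiently short. Then (7) follows from $\tau\mu>\mu$. For $\sigma\neq\iota$, there is an index $j$ with $\sigma\lambda_j<0$. Start with any vectors in $C_\sigma$ and multiply $w^j_\sigma$ by a large positive number. The right side of (7) then tends to $-\infty$. For nonreal $\sigma$, set $w_\sigma^0=\dots=w^m_\sigma=0$.

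Apply Lemma 4 once with the jets $(\sigma\mu,w^0_\sigma)$ at the points $\sigma x^*$, and once for each $k$ with the jets $(0,w^k_\sigma)$. We obtain real polynomials $p$ and $g^k$, each satisfying a bound (6), such that for every embedding $\sigma$,

$$p(\sigma x^*)=\sigma\mu,\qquad g(\sigma x^*)=0,\qquad\nabla\big(p+(\sigma\lambda)g\big)(\sigma x^*)=0.\tag8$$

These are the conjugates of a linear system over $L$ in the coefficients of $p$ and $g$. By Lemma 3(a), we can move the coefficients into $K$ while keeping (8), the bounds (6), and the linear independence of the $\nabla g^k(x^*)$.

By (8) with $\sigma=\iota$, the point $x^*$ is optimal, with value $\mu$ and Kuhn-Tucker vector $\lambda$. Strict convexity makes $x^*$ unique. Linear independence makes $\lambda$ unique and gives Slater's condition. ∎

**COROLLARY 2** (a) A vector $\lambda\in\mathbb R^m_+$ is an extreme Kuhn-Tucker vector of some program over $K$ with $m$ constraints if and only if it is algebraic over $K$ and has no other conjugate in $\mathbb R^m_+$. The same holds for extreme restricted Kuhn-Tucker vectors.

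(b) The regularizing sets of programs over $K$ are exactly the sets $a+D$, where $D$ is a subspace defined over $K$, $a\in D^\perp$, and $K(a)$ is finite and unireal over $K$.

PROOF. Necessity is contained in Theorems 1 and 2.

(a): Write $K(\lambda)=K(\alpha)$. Take $n=\max\{2,m\}$ and $x^*=(\alpha,\alpha^2,0,\dots,0)$. The real conjugates of $x^*$ lie on a parabola, so all are vertices of their convex hull. Lemma 3(b) gives $\mu\in K(\alpha)$ with $\sigma\mu>\mu$ for all real $\sigma\ne\iota$. Apply Theorem 3. Slater's condition gives $G=\mathbb R^n$, so the two kinds of Kuhn-Tucker vector coincide.

(b): Theorem 3, with $x^*=a$, $\mu=0$ and $\lambda=0$, gives a nonnegative strictly convex $p\in K[x]$ whose only real zero is $a$. Use the single constraint $p(\Pi x)\le0$, where $\Pi$ is the orthogonal projection onto $D^\perp$. ∎

## V. PROGRAMS OF LOW DEGREE

The construction above gives no bound on the degrees. We now show that quadratics already produce every optimal value and every field $L_F$.

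Let $L=K(\alpha)\subset\mathbb R$ have degree $d\ge2$, and put

$$a=(\alpha,\alpha^2,\dots,\alpha^{d-1})\in\mathbb R^{d-1}.\tag9$$

By the Vandermonde determinant, the $d$ points $\sigma a$ are affinely independent in $\mathbb C^{d-1}$. Let $z_\sigma$ be the corresponding barycentric coordinates, so that $\sum z_\sigma=1$. At real points, $z_{\bar\sigma}=\overline{z_\sigma}$. Every polynomial $f$ of degree at most two has a unique expression

$$f=\sum_{\sigma,\tau}f_{\sigma\tau}z_\sigma z_\tau,\qquad f_{\sigma\tau}=f_{\tau\sigma}.$$

The constant $1$ has all entries equal to $1$. The polynomial $f$ is real if and only if $f_{\bar\sigma\bar\tau}=\overline{f_{\sigma\tau}}$ for all $\sigma,\tau$. Also,

$$f(\sigma a)=f_{\sigma\sigma},\qquad\nabla f(\sigma a)(\tau a-\sigma a)=2(f_{\sigma\tau}-f_{\sigma\sigma}).\tag{10}$$

So $\nabla f(\sigma a)=0$ exactly when row $\sigma$ is constant. A real $f$ is strictly convex exactly when its quadratic form is positive definite on the real vector space

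$$V=\Big\{z: z_{\bar\sigma}=\overline{z_\sigma}\text{ for all }\sigma,\ \sum z_\sigma=0\Big\}.$$

**THEOREM 4** For a real number $\mu$, the following are equivalent.

(a) $\mu$ is the optimal value of a program over $K$.

(b) $\mu$ is algebraic over $K$ and is the smallest real root of its minimal polynomial.

(c) $\mu=\min\{p(x):g(x)\le0\}$, where $p$ and $g$ are strictly convex quadratic polynomials over $K$ and $g$ takes a negative value.

If $\mu$ has degree $d\geq2$ over $K$, then $d-1$ variables suffice in (c).

PROOF. Clearly (c) implies (a), and (a) implies (b) by Theorem 2. Assume (b). If $\mu\in K$, take $p=x^2+\mu$ and $g=x^2-1$. Otherwise use (9) with $\alpha=\mu$, and write $\mu_\sigma=\sigma\mu$.

Let $l_\sigma$ be distinct complex numbers with $l_{\bar\sigma}=\overline{l_\sigma}$. Define

$$g_{\sigma\sigma}=0,\qquad g_{\sigma\tau}=\frac{\mu_\sigma-\mu_\tau}{l_\sigma-l_\tau}\quad(\sigma\ne\tau),\qquad p_{\sigma\tau}=\mu_\sigma-l_\sigma g_{\sigma\tau}.\tag{11}$$

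Thus $g$ is given by a Loewner matrix of divided differences, with zero diagonal. Both matrices in (11) are symmetric and define real polynomials. Row $\sigma$ of $p+l_\sigma g$ is constant. By (10),

$$p(\sigma a)=\mu_\sigma,\qquad g(\sigma a)=0,\qquad\nabla(p+l_\sigma g)(\sigma a)=0\tag{12}$$

for every $\sigma$. We will choose the $l_\sigma$ so that $g$ and $h=p+l_\iota g-\mu$ are strictly convex. The entries of $h$ are

$$h_{\sigma\tau}=\mu_\sigma-\mu+(l_\iota-l_\sigma)g_{\sigma\tau}.$$

For real $\sigma$, put $l_\sigma=-\mu_\sigma$. For nonreal $\sigma$, put

$$l_\sigma=b_\sigma+\frac iT\operatorname{Im}\mu_\sigma.$$

Here $T>0$ is large. The real numbers $b_\sigma=b_{\bar\sigma}$ are fixed, are different for different conjugate pairs, and are smaller than $-\mu_\tau$ for every real $\tau$.

Let $V_0$ be the subspace of $V$ on which the coordinates with nonreal index vanish. For distinct real $\sigma,\tau$, we have $g_{\sigma\tau}=-1$ and $h_{\sigma\tau}=0$. So on $V_0$ the quadratic forms of $g$ and $h$ are

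$$\sum_{\sigma\text{ real}}z_\sigma^2\qquad\text{and}\qquad\sum_{\sigma\text{ real}}(\mu_\sigma-\mu)z_\sigma^2.$$

Both are positive definite on $V_0$. For the second, this follows from (b) and $\sum z_\sigma=0$.

For nonreal $\sigma$,

$$g_{\sigma\bar\sigma}=T,\qquad h_{\sigma\bar\sigma}=(l_\iota-b_\sigma)T+O(1),$$

and $l_\iota-b_\sigma>0$. All other entries remain bounded as $T\to\infty$. Each of the two forms is therefore

$$T\sum_{\sigma\text{ nonreal}}c_\sigma|z_\sigma|^2+B_T(z),$$

where $c_\sigma>0$, the coefficients of $B_T$ are bounded, and $B_T$ restricts to a fixed positive definite form on $V_0$. The first term vanishes on $V$ exactly on $V_0$. Taking Schur complements shows that both forms are positive definite on $V$ for large $T$. Fix such a $T$.

Strict convexity survives a small change of the $l_\sigma$ in (11). By Lemma 3(b), we may thus assume that $l_\sigma=\sigma\lambda$ for some $\lambda\in K(\mu)$. By Lemma 3(a), we may then take $p$ and $g$ over $K$, keeping (12) and the strict convexity of $g$ and $p+\lambda g$.

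Choose a rational $r<\lambda$ so close to $\lambda$ that $\tilde p=p+rg$ is strictly convex. By (12), $a$ minimizes $\tilde p$ subject to $g\le0$, with multiplier $\lambda-r>0$ and value $\mu$. The unconstrained minimizer of $g$ lies in $K^{d-1}$, so it differs from $a$. Hence $\min g<g(a)=0$. ∎

Call $\sup\{q(y):h(y)\le0\}$ a *polynomial dual of (P) over $K$* if $-q$ and the components of $h$ are convex polynomials over $K$ and the supremum equals $\mu$. Any finite number of variables and constraints is allowed.

**COROLLARY 3** A program over $K$ with finite value $\mu$ has a polynomial dual over $K$ if and only if $\mu$ has no other real conjugate. Moreover, no procedure using only arithmetic operations, comparisons and finitely many fixed real constants can construct a polynomial dual over $\mathbb R$ for every program $\min\{x:x^2\le b\}$ with $b$ a positive integer.

PROOF. By Theorem 4, a dual over $K$ exists if and only if $-\mu$ is also the smallest of its real conjugates. This proves the first assertion.

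The constants of a procedure generate a finitely generated field $K$, and all its outputs lie in $K$. The algebraic numbers in $K$ form a finite extension of $\mathbb Q$. So some prime $b$ is not a square in $K$. For this $b$, the value $-\sqrt b$ has the second real conjugate $\sqrt b$. ∎

We return to feasibility. The case of one quadratic constraint over $\mathbb Q$ in part (a) below is known; see [16].

**THEOREM 5** (a) Suppose that $F\ne\emptyset$ and that all constraints are affine except for at most two, which are quadratic. Then $L_F=K$.

(b) Let $L=K(\alpha)$ be unireal over $K$, of degree $d>1$, and let $a$ be as in (9). Then $\{a\}$ is the feasible set of three strictly convex quadratic constraints over $K$. It is also the feasible set of one strictly convex quartic constraint over $K$. In both cases $L_F=L$.

PROOF. (a): Let $a$ be as in Theorem 1. By (1), we may discard the constraints outside $P^=$. Let $g^1,g^2$ be the remaining nonaffine constraints, adding zero functions if there are fewer than two.

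Let $A$ be the smallest affine subspace defined over $K$ that contains $a$. Then $A\subset D^\perp$, and

$$\text{an affine function over }K\text{ that vanishes at }a\text{ vanishes on }A.\tag{13}$$

Restrict all functions to $A$, using affine coordinates over $K$. By (1) and (13), $a$ is the only point of $A$ with $g^1\le0$ and $g^2\le0$. It suffices to show that $\dim A=0$.

Suppose not. The two functions have no common direction of descent at $a$. By Gordan's theorem, after possibly exchanging them,

$$\nabla g^1(a)+\lambda\nabla g^2(a)=0\tag{14}$$

for some $\lambda\ge0$. We can take $\lambda\in L_F$.

Suppose first that $\lambda\in K$. Applying (13) to the gradient shows that $g^1+\lambda g^2=0$ on $A$. So $g^1$ is both convex and concave, and it is zero by (13). Then $a$ is the only solution of $g^2\le0$, so $\nabla g^2(a)=0$. By (13) again, $g^2=0$ on $A$. This contradicts the uniqueness of $a$.

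Suppose now that $\lambda\notin K$. By Lemma 2, $K(\lambda)$ is unireal. So $\sigma\lambda$ is nonreal for some embedding $\sigma$ of $L_F$. Write $\sigma a=u+iv$, where $u,v$ are real and $v\ne0$. The real polynomial $g^k(u+tv)$ has degree at most two and vanishes at $t=\pm i$. Thus

$$g^k(u+tv)=c_k(1+t^2),\qquad c_k\in\mathbb R.$$

Applying $\sigma$ to (14) and multiplying by $v$ gives $c_1+(\sigma\lambda)c_2=0$. Hence $c_1=c_2=0$. Both constraints vanish on a real line in $A$, again a contradiction.

(b): Every $\sigma\ne\iota$ is nonreal. Define real quadratics $q^0,q^1,q^2$ by the identity in $t$

$$q^0+tq^1+t^2q^2=\sum_{\sigma\ne\iota}(t-\sigma\alpha)(t-\bar\sigma\alpha)\,z_\sigma z_{\bar\sigma}.\tag{15}$$

Each $q^j$ vanishes at every $\sigma a$. For $t=\sigma\alpha$, row $\sigma$ of (15) is zero, so the gradient of (15) vanishes at $\sigma a$. For $t=\alpha$, the function (15) is strictly convex. By Lemma 3(a), we can replace the $q^j$ by quadratics over $K$ such that $q^j(a)=0$ and

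$$h=q^0+\alpha q^1+\alpha^2q^2$$

is strictly convex with $\nabla h(a)=0$. Thus $h>0$ except at $a$.

Choose three rational vectors close to $(1,\alpha,\alpha^2)$ that have this vector as a positive combination. Let $g^1,g^2,g^3$ be the corresponding combinations of $q^0,q^1,q^2$. They are strictly convex and vanish at $a$, and $h$ is a positive combination of them. So their feasible set is $\{a\}$.

For the quartic, let

$$N=\sum_{\sigma\ne\iota}z_\sigma z_{\bar\sigma},\qquad f=N^2+\delta z_\iota^2N.$$

The value and gradient of $f$ vanish at every $\sigma a$. In suitable real affine coordinates $y$ centered at $a$, we have $N=|y|^2$ and $z_\iota=1-\ell(y)$ with $\ell$ linear. Hence, for some constant $C$,

$$\nabla^2(N^2)\succeq4|y|^2I,\qquad\nabla^2(z_\iota^2N)\succeq(1-C|y|^2)I.$$

For small $\delta>0$, the quartic $f$ therefore satisfies (6). By Lemma 3(a), we can move its coefficients into $K$ while keeping (6), $f(a)=0$ and $\nabla f(a)=0$. Then $\{x:f(x)\le0\}=\{a\}$. ∎

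**COROLLARY 4** Let $K\subset M\subset\mathbb R$ be fields. Every program over $K$ with a feasible point in $M^n$ has one in $K^n$ if and only if $M$ contains no proper finite unireal extension of $K$. In particular, a program over $\mathbb Q$ has a rational feasible point whenever it has a feasible point constructible by ruler and compass, or one with coordinates in a totally real field.

PROOF. The first assertion follows from Theorems 1 and 5(b). A finite extension of $\mathbb Q$ consisting of constructible numbers has degree a power of two. A totally real field has only real embeddings. Neither can be unireal unless it is $\mathbb Q$. ∎

EXAMPLE 1. Consider the three ellipses

$$\begin{aligned}g^1(x)&=x_1^2-x_1x_2+x_2^2-2x_1-x_2+2\le0,\\ g^2(x)&=2x_1^2-x_1x_2+x_2^2-2x_1-2x_2+2\le0,\\ g^3(x)&=2x_1^2-2x_1x_2+x_2^2-2x_1-2x_2+4\le0.\end{aligned}$$

Let $\alpha=\sqrt[3]2$. All three functions vanish at $a=(\alpha,\alpha^2)$. With $y=x-a$,

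$$(2-\alpha^2)g^1+(\alpha^2-\alpha)g^2+(\alpha-1)g^3=\alpha^2y_1^2-\alpha y_1y_2+y_2^2.$$

The three weights are positive and the right side is positive definite. So $P^==P$ and $F=G=\{a\}$. The objectives $\pm x_1$ give the optimal values $\pm\sqrt[3]2$. By Theorem 5(a), no two rational ellipses have an intersection consisting of one irrational point.

EXAMPLE 2. Consider the single constraint

$$f(x)=20\Big(x_1^2+x_2^2-\frac{x_1}{10}\Big)^2+\Big(x_1+x_1x_2-\frac1{10}\Big)^2+(x_2-x_1^2)^2\le0.$$

Its only solution is $(\alpha,\alpha^2)$, where $\alpha$ is the real root of the irreducible polynomial $10t^3+10t-1$.

To check convexity, write $f=20q_0^2+|q|^2$, where

$$q_0=|x|^2-\frac{x_1}{10},\qquad q=x+x_1(x_2,-x_1)-\Big(\frac1{10},0\Big).$$

Let $r=|x|$, and let primes denote derivatives along a unit vector. Then $q_0''=2$, $|q'|^2\ge1-4r$, $|q''|\le2$ and $|q|\le r+r^2+\frac1{10}$. Hence

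$$\tfrac12f''\ge40q_0+|q'|^2-2|q|\ge38r^2-10r+\tfrac45>0.$$

Thus $f$ is a strictly convex quartic with rational coefficients, and the inequality $f\le0$ is feasible but has no rational solution.
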